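# EXACT WOLFE DUALITY FOR NONCONVEX QUADRATIC PROGRAMS VIA RELAXATION OF THE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Weak duality between a feasible quadratic program and its feasible Wolfe dual is known to force convexity, provided that $x^TQx=0$ implies $Qx=0$. We show that without this proviso, duality can always be arranged. Every solvable quadratic program, convex or not, has a relaxation with finitely many linear constraints that has the same optimal value and satisfies weak and strong Wolfe duality. The relaxation has additional variables, which enter the objective through a sum of squares and one linear term. The proof rests on a characterization of copositivity on a polyhedral cone by piecewise isometric maps. We give no bound on the size of the exact relaxation. For normalized data on a polytope, a loss of $\varepsilon$ in the optimal value permits size polynomial in $1/\varepsilon$ and in the dimensions. Both constructions use the optimal value. We also show that deciding weak duality is co-NP-complete, even with one negative eigenvalue.

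AMS Subject Classifications: 90C20, 90C46, 15A63

Key Words: Copositive matrices, nonconvex quadratic programming, duality, conjugate cones

## 1. INTRODUCTION

Consider the dual quadratic programs of Dorn [6] and Wolfe [18]

$$\text{(1a)}\qquad \underset{x}{\text{Minimize}}\ \ f(x):=\tfrac12x^TQx+p^Tx\quad\text{subject to}\quad Ax\le b$$

$$\text{(1b)}\qquad \underset{y,u}{\text{Maximize}}\ \ g(y,u):=-\tfrac12y^TQy-b^Tu\quad\text{subject to}\quad Qy+A^Tu+p=0,\ \ u\ge0$$

where $Q$ is a symmetric $n\times n$ matrix and $A$ is $m\times n$. Let $P$ be the feasible set of (1a). We say that (1a) satisfies *weak duality* if $g(y,u)\le f(x)$ for all feasible $x$ and $(y,u)$.

A Karush-Kuhn-Tucker point of (1a) is dual feasible and has $g=f$. So if (1a) is solvable and satisfies weak duality, both programs attain the same optimal value, and every Karush-Kuhn-Tucker point is a global solution. All this holds when $Q$ is positive semidefinite. Han and Mangasarian obtained the following converses.

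**1.1 Theorem** [9] Let $K$ be a polyhedral cone with conjugate cone $K^Q:=\{y\mid y^TQx\le0\ \ \forall x\in K\}$. Suppose that $x^TQx\ge0$ on $K$ and on $K^Q$, and that $Qx=0$ for each $x\in K$ with $x^TQx=0$. Then $Q$ is positive semidefinite.

**1.2 Theorem** [10, Corollary 3.7] Suppose that (1a) and (1b) are feasible, that weak duality holds, and that $x^TQx=0$ implies $Qx=0$. Then $Q$ is positive semidefinite.

They inferred that the dual (1b) is of use only for convex programs, while noting that the minimization of $x_1x_2$ over $x\ge0$ escapes their theorems. We ask how far such exceptions reach. The answer is that every solvable quadratic program lies inside one with the same optimal value.

By a *relaxation* of (1a) we mean a quadratic program

$$\text{(2)}\qquad \underset{x,e,\sigma}{\text{Minimize}}\ \ f(x)+\tfrac12e^Te+\sigma\quad\text{subject to}\quad (x,e,\sigma)\in P'$$

where $P'\subset\mathbb R^n\times\mathbb R^k\times\mathbb R$ is a polyhedron containing $P\times\{0\}\times\{0\}$. Each constraint of (2) is thus an inequality valid on $P$, softened by penalized variables. The function $f$ is not altered or convexified.

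Our main result, Theorem 3.3, is that every solvable program (1a) has a relaxation with the same optimal value that satisfies weak duality. For example, the program

$$\text{minimize}\ \ -\tfrac12x^2\quad\text{subject to}\quad -1\le x\le1$$

has an unbounded dual. Its relaxation

$$\text{minimize}\ \ -\tfrac12x^2+\tfrac12e^2+\sigma\quad\text{subject to}\quad -1-e\le x\le1+e,\quad e\le\sigma$$

has the same minimum $-\frac12$, attained at $e=\sigma=|x|-1$ for every $x$. It satisfies weak duality by Lemma 3.1 below.

The main result is derived from Theorem 2.4. That theorem says that a quadratic form is nonnegative on a polyhedral cone if and only if, after squares of new variables are added to the form, the conjugate cone contains the graph of a piecewise linear norm-preserving map defined on the negative eigenspace. Corollary 2.5 then shows that the matrices satisfying the two sign conditions of Theorem 1.1 on an orthant have all copositive matrices as principal submatrices. Theorem 3.4 gives relaxations of polynomial size for normalized programs on polytopes, at a loss of $\varepsilon$ in value. Theorem 4.1 shows that recognizing weak duality is co-NP-complete.

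The closest earlier result is due to Martínez-Legaz and Svaiter [12], and was extended to general indefinite forms by García, Martínez-Legaz and Simons [8, Theorem 32]. Together with Zorn's lemma it places the graph of *some* nonexpansive map in the conjugate cone. Such a graph in general gives infinitely many constraints, and so does not give a quadratic program. What is new here is finiteness with no loss in value. The difficulty lies at the zeros of the form, where there is no slack to absorb an approximation.

Our construction borrows from Brehm's extension theorem for piecewise isometries [1], which corresponds to cones generated by null vectors. It also borrows from the reflection method of Motzkin and Schoenberg [13] and from Sinai's bound for billiards in a polyhedral angle [16], both of which concern definite forms. Lemma 3.1 is essentially a finite dimensional case of a theorem of Burachik and Svaiter [2]. Martin [11] characterized weak duality for differentiable programs in terms of invexity. Exact conic reformulations [3] and finite certificates of copositivity [5] are known, but they are not expressed through the dual (1b).

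These results concern the reach of duality and do not yield an efficient algorithm. The constructions use the optimal value, and a relaxation may have solutions outside $P\times\{0\}\times\{0\}$.

Section 2 treats quadratic forms on cones, Section 3 quadratic programs, and Section 4 the recognition problem. The Euclidean norm is written $|\cdot|$. For a cone $M$ we put $M^+:=\{s\mid s^T\lambda\ge0\ \ \forall\lambda\in M\}$.

## 2. QUADRATIC FORMS ON POLYHEDRAL CONES

On $W:=\mathbb R^\pi\times\mathbb R^\nu$ write $z=(z_+;z_-)$ and

$$[z,\tilde z]:=z_+^T\tilde z_+-z_-^T\tilde z_-=z^TJ\tilde z .$$

An *enlargement* of $W$ is obtained by appending coordinates to $z_+$. Vectors of $W$ are then padded with zeros, and $z^\circ$ denotes the component of $z$ in $W$. For a set $K$ put
$$K^*:=\{z\mid[z,x]\ge0\ \ \forall x\in K\},$$
taken in the enlargement at hand. Up to sign this is the conjugate cone.

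A *fold* is a finite union $Z$ of polyhedral cones, in an enlargement of $W$, such that

$$\text{(3)}\qquad [z,z]=0\ \text{ and }\ [z,\tilde z]\ge0\quad(z,\tilde z\in Z),\qquad\{z_-\mid z\in Z\}=\mathbb R^\nu .$$

On a fold $[z-\tilde z,z-\tilde z]\le0$. Hence a fold is the graph of a piecewise linear map $z_-\mapsto z_+$ that is nonexpansive and preserves the norm. The simplest one is

$$Z_0:=\{(0,w;w)\mid w\in\mathbb R^\nu\},$$

which uses $\nu$ appended coordinates.

A fold certifies nonnegativity. Given $x\in Z^*$, choose $z\in Z$ with $z_-=x_-$. Then

$$\text{(4)}\qquad [x,x]=|x_+-z_+|^2+2[x,z]\ge0 .$$

We need one way of making new folds from old ones.

**2.1 Lemma** (Transformation of folds) Let $Z$ be a fold, $M\subset\mathbb R^l$ a polyhedral cone, and $X$ a linear map from $\mathbb R^l$ to the space containing $Z$. Let $D$ be symmetric with $2D-X^TJX=H^TH$ for some matrix $H$. Given $z$ and $\lambda$, put
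$$s:=X^TJz+D\lambda,$$
and let $z'$ be $z+X\lambda$ with $H\lambda$ appended to its positive part. Then

$$Z':=\{z'\mid z\in Z,\ \lambda\in M,\ s\in M^+,\ \lambda^Ts=0\}$$

is a fold.

**Proof** Expansion gives

$$\text{(5)}\qquad [z',z']=[z,z]+2\lambda^Ts .$$

Since $(z',s)$ is linear in $(z,\lambda)$, identity (5) also holds for differences, which we denote by $\Delta$.

The set of complementary pairs $(\lambda,s)\in M\times M^+$ is a finite union of polyhedral cones, and hence so is $Z'$. By (5) the form vanishes on $Z'$. Two complementary pairs satisfy $\Delta\lambda^T\Delta s\le0$, so $[\Delta z',\Delta z']\le0$. This gives the first two conditions of (3).

For the third, fix $w\in\mathbb R^\nu$. For each $\lambda$ let $z(\lambda)$ be the point of $Z$ with negative part $w-(X\lambda)_-$, so that $z'_-=w$. The resulting map $\lambda\mapsto s(\lambda)$ is Lipschitz. It is monotone because

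$$2\Delta\lambda^T\Delta s=|\Delta z'_+|^2-[\Delta z,\Delta z]\ge0 .$$

Hence for each $\mu>0$ the strongly monotone complementarity problem

$$\lambda\in M,\qquad s(\lambda)+\mu\lambda\in M^+,\qquad\lambda^T(s(\lambda)+\mu\lambda)=0$$

has a solution. For it, (5) reads $|z'_+|^2+2\mu|\lambda|^2=|w|^2$. Thus $z'$ stays bounded and $\mu\lambda\to0$ as $\mu\to0$.

Now consider the set of pairs $(z',q)$ arising from some $z\in Z$ and $\lambda\in M$ with $s+q\in M^+$ and $\lambda^T(s+q)=0$. It is a finite union of polyhedral cones, hence closed. It therefore contains a pair $(z',0)$ with $z'_-=w$. □

Let $G$ be a symmetric copositive $r\times r$ matrix, that is, $\lambda^TG\lambda\ge0$ for $\lambda\ge0$. A *zero* of $G$ is a vector $\zeta\ge0$, $\zeta\ne0$, with $\zeta^TG\zeta=0$. Put

$$S(\zeta):=\{i\mid\zeta_i>0\},\qquad I(\zeta):=\{i\mid(G\zeta)_i=0\}.$$

A zero minimizes the form on the orthant. Therefore $G\zeta\ge0$, $S(\zeta)\subset I(\zeta)$, and $G_{SS}$ is positive semidefinite for $S=S(\zeta)$.

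Call $s\in\mathbb R^r$ *safe for $\zeta$* if $s^T\zeta\ge0$ and, in case of equality, $s_i\ge0$ for all $i\in I(\zeta)$. Call $s$ *safe* if it is safe for every zero of $G$.

**2.2 Lemma** Let $s$ be safe for $\zeta$, let $\lambda\ge0$, and let $2s^T\lambda+\lambda^TG\lambda\le0$. Then $s+G\lambda$ is safe for $\zeta$.

**Proof** We have $(s+G\lambda)^T\zeta=s^T\zeta+\lambda^TG\zeta\ge0$. Suppose equality holds. Then $s^T\zeta=0$ and $\lambda$ is supported in $I(\zeta)$. Hence $s^T\lambda\ge0$, which forces $\lambda^TG\lambda=0$ and so $G\lambda\ge0$. Thus $(s+G\lambda)_i\ge s_i\ge0$ for $i\in I(\zeta)$. □

If $G_{ii}>0$, define the reflection

$$\rho_i(s):=s+\frac{2\max(-s_i,0)}{G_{ii}}\,G_{\cdot i},$$

where $G_{\cdot i}$ is the $i$th column of $G$. If $G_{ii}=0$, let $\rho_i$ be the identity. In that case the $i$th unit vector is a zero, so every safe $s$ has $s_i\ge0$. Put $\rho:=\rho_r\circ\dots\circ\rho_1$. This map is continuous, piecewise linear and positively homogeneous, and it fixes each point of $\mathbb R^r_+$.

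**2.3 Lemma** (Uniform termination of reflections) Let $V\subset\mathbb R^r$ be a finite union of polyhedral cones consisting of safe vectors. Then $\rho^N(V)\subset\mathbb R^r_+$ for some $N$.

**Proof** Call a reflection a *move* if it changes the current vector. Any finite sequence of moves takes $s$ to $s+G\lambda$, where $\lambda\ge0$ is the sum of the step lengths by index, and

$$\text{(6)}\qquad 2s^T\lambda+\lambda^TG\lambda=0 .$$

Indeed (6) holds for one move, and its left side is additive under composition. By Lemma 2.2, moves preserve safety.

(a) *Start from a safe $s$ and make at least one move. If the accumulated $\lambda$ is finite, or converges, then $s+G\lambda$ does not vanish on the whole support of $\lambda$.*

Otherwise $s^T\lambda+\lambda^TG\lambda=0$. With (6) this makes $\lambda$ a zero with $s^T\lambda=0$. Safety then gives $s_i\ge0$ on the support of $\lambda$. But the first move was made at such an index, with $s_i<0$.

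(b) *Every sequence of moves from a safe vector is finite.*

Suppose not. Discard an initial segment, so that each index still used is used infinitely often. Let $U$ be the set of these indices. Let $s^j=s+G\lambda^j$ be the iterates, and note that $\lambda^j$ is nondecreasing.

If $\lambda^j$ is bounded, it converges to some $\lambda$ with support $U$. The step lengths tend to $0$, so $(s+G\lambda)_i=0$ for $i\in U$. This contradicts (a).

If $\lambda^j$ is unbounded, let $\zeta$ be an accumulation point of $\lambda^j/|\lambda^j|$. By (6), $\zeta$ is a zero. Applying (6) from the iterate $s^h$ gives $(s^h)^T(\lambda^j-\lambda^h)\le0$ for $j\ge h$. Hence $(s^h)^T\zeta\le0$, and by safety

$$0=(s^h)^T\zeta=s^T\zeta+(\lambda^h)^TG\zeta\qquad\text{for all }h\ge0 .$$

Thus $s^T\zeta=0$ and $U\subset I(\zeta)$. Safety gives $s_i\ge0$ on $U$, so the first move was impossible.

(c) We prove the lemma by induction on $r$, the case $r=0$ being trivial. Let $0\ne s\in V$. By (b), $\bar s:=\rho^j(s)\ge0$ for some $j$. By (a), $\bar s\ne0$. So $T:=\{i\mid\bar s_i=0\}$ has fewer than $r$ elements.

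The projection of $\rho^j(V)$ onto the coordinates in $T$ is a finite union of polyhedral cones. Its vectors are safe for $G_{TT}$, because each zero of $G_{TT}$ is a zero of $G$. By induction, some number $N'$ of rounds of the reflections for $G_{TT}$ takes this projection into the nonnegative orthant.

Let $s'\in\rho^j(V)$ be close to $\bar s$. The step lengths in these $N'$ rounds, started from $s'_T$, total at most a constant times $|s'_T|$, which is small. Hence the coordinates outside $T$ remain positive throughout. The full process therefore makes the same moves, and $\rho^{N'}(s')\ge0$.

By continuity, $\rho^{j+N'}$ maps a neighborhood of $s$ in $V$ into $\mathbb R^r_+$. Homogeneity and compactness of the unit sphere of $V$ complete the proof. □

**2.4 Theorem** (Characterization of copositivity) Let $K\subset W$ be a polyhedral cone. A necessary and sufficient condition for $[x,x]\ge0$ to hold on $K$ is that $K^*$ contain a fold, in some enlargement of $W$.

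**Proof** (Sufficiency) If $Z\subset K^*$ then $K\subset Z^*$, and (4) applies.

(Necessity) Say that a fold $Z'$ *follows* a fold $Z$ *along* $K$ if for each $z'\in Z'$ there are $z\in Z$ and $x\in K$ with

$$\text{(7)}\qquad z'^\circ=z^\circ+x,\qquad[z'^\circ,z'^\circ]\le[z^\circ,z^\circ].$$

This relation is transitive. It holds for the fold given by Lemma 2.1 whenever $X(M)\subset K$, because by (5) the value $[z^\circ,z^\circ]$ then drops by $|H\lambda|^2$.

We prove the following statement by induction on $r$, and then apply it to $Z_0$.

*If the form is nonnegative on the cone $K$ generated by $x^1,\dots,x^r\in W$, then every fold is followed along $K$ by a fold contained in $K^*$.*

The case $r=0$ is trivial. Let $G_{ij}:=[x^i,x^j]$ and $s_i(z):=[x^i,z]$. The matrix $G$ is copositive, and $z\in K^*$ means $s(z)\ge0$. Writing $x=\sum\lambda_ix^i$ with $\lambda\ge 0$, condition (7) gives

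$$s(z')=s(z)+G\lambda,\qquad2s(z)^T\lambda+\lambda^TG\lambda\le0 .$$

So by Lemma 2.2, if $s(z)$ is safe for $\zeta$ throughout a fold, the same is true of every fold that follows it along $K$.

*Step 1: making all the vectors $s(z)$ safe.* Fix a zero $\zeta$, and write $S=S(\zeta)$, $I=I(\zeta)$. Apply Lemma 2.1 to the current fold, with $M$ an orthant, $X=(x^i)_{i\in S}$ and $D=G_{SS}$. This is allowed because $G_{SS}$ is positive semidefinite. On the resulting fold $Z_1$ we have $s_S\ge0$.

Let $j\in I\setminus S$, and let $\kappa$ be supported in $S$ with $G_{SS}\kappa_S=0$. For small $t$ both $\zeta\pm t\kappa$ are zeros, so $G(\zeta\pm t\kappa)\ge0$. As $(G\zeta)_j=0$, we get $(G\kappa)_j=0$. Hence the system $G_{SS}c=-G_{Sj}$ is solvable. Adding a multiple of $\zeta_S$, we may choose a solution $c^j\ge0$. The vectors

$$\hat x^j:=x^j+\sum_{i\in S}c^j_ix^i\qquad(j\in I\setminus S)$$

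lie in $K$ and satisfy $[\hat x^j,x^i]=0$ for $i\in S$. There are fewer than $r$ of them. Let $\hat K$ be the cone they generate. By induction, $Z_1$ is followed along $\hat K$ by a fold $Z_2\subset\hat K^*$.

Adding an element of $\hat K$ does not change $s_S$, so $s_S\ge0$ on $Z_2$. Let $\zeta'$ be any zero with $S(\zeta')=S$ and $I(\zeta')=I$, and let $z\in Z_2$. Then $s(z)^T\zeta'\ge0$. If equality holds, then $s_S(z)=0$, and so $s_j(z)=[\hat x^j,z]\ge0$ for $j\in I\setminus S$. Thus $s(z)$ is safe for $\zeta'$.

Only finitely many pairs $(S,I)$ occur, and safety once obtained is kept. Treating the pairs in turn, we reach a fold $Z_3$ on which $s(z)$ is always safe.

*Step 2: reflections.* If $G_{ii}>0$, apply Lemma 2.1 with $M=\mathbb R_+$, $X=x^i$ and $D=G_{ii}/2$. This replaces a fold $Z$ by a fold $Z'$ with $s(Z')=\rho_i(s(Z))$. By Lemma 2.3, applied to $V=s(Z_3)$, finitely many such replacements lead to a fold on which $s\ge0$. □

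**2.5 Corollary** (Copositive matrices via conjugate cones) A symmetric matrix $G$ is copositive if and only if it is a principal submatrix of a symmetric matrix $\hat G$ such that

$$x\ge0\ \Rightarrow\ x^T\hat Gx\ge0,\qquad\hat Gy\le0\ \Rightarrow\ y^T\hat Gy\ge0 .$$

All entries of $\hat G$ outside $G$ may be taken nonnegative.

**Proof** Sufficiency is clear. For necessity write $G_{ij}=[x^i,x^j]$ in a suitable $W$. Take a fold $Z$ as in Theorem 2.4, and let $z^1,\dots,z^q\in Z$ generate its convex hull. Let $\hat G$ be the matrix of the form on the list $x^1,\dots,x^r,z^1,\dots,z^q$. The new entries are nonnegative, so $\hat G$ is copositive. If $\hat Gy\le0$, the combination of the list with coefficients $-y$ lies in $Z^*$. Then (4) gives $y^T\hat Gy\ge0$. □

If the remaining hypothesis of Theorem 1.1 were imposed on $\hat G$, only positive semidefinite matrices $G$ would be obtained.

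## 3. NONCONVEX QUADRATIC PROGRAMS

Write

$$\text{(8)}\qquad Q=B^TB-C^TC,$$

where the rows of $B$ and $C$ taken together are linearly independent. The matrix $C$ has $\nu$ rows, where $\nu$ is the number of negative eigenvalues of $Q$. We use the Frank-Wolfe theorem [7]: a quadratic function bounded below on a nonempty polyhedron attains its minimum there.

**3.1 Lemma** (Characterization of weak duality) Let (1a) be solvable. It satisfies weak duality if and only if for every $w\in\mathbb R^\nu$ it has a solution $x$ with $Cx=w$.

**Proof** Let $\alpha$ be the optimal value. For feasible $x$ and $(y,u)$,

$$\text{(9)}\qquad f(x)-g(y,u)=\tfrac12|B(x-y)|^2-\tfrac12|C(x-y)|^2+u^T(b-Ax).$$

(Sufficiency) Given $(y,u)$, take a solution $x$ with $Cx=Cy$. Then (9) gives $g(y,u)\le\alpha$.

(Necessity) The function $f(x)+\frac12|Cx-w|^2$ attains its minimum on $P$ at some $x$, with a multiplier $u\ge0$ satisfying

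$$B^TBx-C^Tw+p+A^Tu=0,\qquad u^T(b-Ax)=0 .$$

Choose $y$ with $By=Bx$ and $Cy=w$. Then $(y,u)$ is dual feasible, and by (9)

$$f(x)+\tfrac12|Cx-w|^2=g(y,u)\le\alpha .$$

Hence $f(x)=\alpha$ and $Cx=w$. □

To pass from programs to cones, let $W$ now have one more positive and one more negative coordinate than (8) provides. Define a linear map onto an enlargement of $W$ by

$$\Omega(x,e,t,\tau):=\Big(Bx,\ \tfrac{t+\tau}{\sqrt2},\ e\ ;\ Cx,\ \tfrac{t-\tau}{\sqrt2}\Big).$$

At this point the form has the value $x^TQx+|e|^2+2t\tau$. For a fixed number $\beta$ put

$$\omega(x):=\Omega(x,0,1,p^Tx-\beta)\in W,$$

so that $[\omega(x),\omega(x)]=2(f(x)-\beta)$.

**3.2 Lemma** Let $P$ be nonempty. Let $K'$ be a polyhedral cone in an enlargement of $W$ on which the form is nonnegative, and suppose that $K'$ contains $\omega(P)$ and a fold $Z$. Then

$$P':=\{(x,e,\sigma)\mid\Omega(x,e,1,p^Tx+\sigma-\beta)\in K'\}$$

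defines a relaxation (2) that has optimal value $\beta$ and satisfies weak duality.

**Proof** Clearly $P'\supset P\times\{0\}\times\{0\}$. The objective of (2) equals $\beta$ plus half the form at the displayed point. It is therefore at least $\beta$ on $P'$. By Lemma 3.1 it suffices to find, for each $w\in\mathbb R^\nu$, a point $\Omega(x,e,1,\tau)\in Z$ with $Cx=w$.

For $\xi\in\mathbb R$, let $z=\Omega(x,e,t,\tau)$ be the point of $Z$ with $Cx=w$ and $t-\tau=\xi$. Then $t$ is a continuous function of $\xi$, and $[z,z]=0$ reads

$$\text{(10)}\qquad |Bx|^2+|e|^2+2t(t-\xi)=|w|^2 .$$

For $\xi\le-|w|^2/2$ this forces $t<1$.

Suppose that $t<1$ for all $\xi$, and let $\xi\to+\infty$. If $t<0$, then (10) gives $2t^2\le|w|^2$. So $t$ is bounded, and (10) gives $|Bx|=O(\sqrt\xi)$. Fix $\bar x\in P$. Then

$$[z,\omega(\bar x)]=(Bx)^TB\bar x-w^TC\bar x+t(p^T\bar x-\beta)+t-\xi\ \to\ -\infty .$$

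But the form vanishes at $z$ and is nonnegative at $z+\mu\,\omega(\bar x)\in K'$ for all $\mu\ge0$. Hence $[z,\omega(\bar x)]\ge0$, a contradiction. Thus $t=1$ for some $\xi$. □

**3.3 Theorem** (Exact duality for nonconvex quadratic programs) Let (1a) be feasible and let $\beta\in\mathbb R$. Then $f\ge\beta$ on $P$ if and only if (1a) has a relaxation (2) with optimal value $\beta$ that satisfies weak duality.

In particular, if (1a) is solvable with optimal value $\alpha$, it has a relaxation such that:

(i) every solution of (1a), extended by $e=0$ and $\sigma=0$, solves the relaxation;

(ii) every Karush-Kuhn-Tucker point of the relaxation is a global solution, with value $\alpha$;

(iii) the Wolfe dual of the relaxation attains its global maximum, which equals $\alpha$.

**Proof** Sufficiency follows from the definition of a relaxation.

For necessity, let $K$ be the closed convex cone generated by $\omega(P)$. It is polyhedral, and the form is nonnegative on it. By Theorem 2.4 there is a fold $Z\subset K^*$. The cone $K':=Z^*$ is polyhedral, because $Z$ has finitely many generating rays. It contains $K$, and it contains $Z$ by (3). The form is nonnegative on it by (4). Lemma 3.2 now gives the relaxation.

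Statements (i)–(iii) follow on taking $\beta=\alpha$. □

Neither kind of additional variable can be omitted in general. Consider the example of Section 1. Without $e$, the objective would be strictly concave along every segment on which $x$ varies. Its solutions could then have only finitely many values of $x$, contrary to Lemma 3.1. Without $\sigma$, no point with $x=0$ could have value $-\frac12$.

The proof of Theorem 3.3 gives no bound on size. A small loss in value yields a polynomial bound, whatever the number of negative eigenvalues. Here we allow $P'$ to be described with the help of auxiliary variables that do not occur in the objective. By Lemma 3.1 this has no effect on weak duality.

**3.4 Theorem** (Relaxations of polynomial size) Let $P$ be nonempty and contained in the unit ball. Let $\|Q\|\le1$ in the spectral norm, $|p|\le1$ and $0<\varepsilon\le1$, and let $\alpha$ be the optimal value of (1a). Then (1a) has a relaxation with optimal value $\alpha-\varepsilon$ that satisfies weak duality and has

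$$O\big((n+m)\,\varepsilon^{-2}\log(2n/\varepsilon)\big)$$

variables and constraints, auxiliary variables included.

**Proof** Take (8) from the spectral decomposition of $Q$, and put $\beta:=\alpha-\varepsilon$. For $x\in P$ we have $|p^Tx-\beta|\le\frac72$. Hence $|\omega(x)|\le4$, while $[\omega(x),\omega(x)]\ge2\varepsilon$.

Let $d:=\dim W\le n+2$ and $\delta:=\varepsilon/(10\sqrt d)$. Let $K$ be the cone generated by $\omega(P)$, and $M$ the cone generated by $\omega(P)+[-\delta,\delta]^d$. On the latter set the form is at least $\varepsilon$ and the squared norm is at most $17$. Therefore

$$[\lambda,\lambda]\ge\gamma|\lambda|^2\quad\text{for }\lambda\in M,\qquad\gamma:=\varepsilon/17 .$$

Starting from $Z_0$, apply Lemma 2.1 $N$ times with this $M$, with $X\lambda=\gamma\lambda$ and with $D=\gamma I$. This is allowed since $2\gamma I-\gamma^2J$ is positive definite. Call the resulting fold $Z_N$.

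In each step the complementarity conditions say that $\lambda$ is the Euclidean projection of $-Jz^\circ$ onto $M$. Put $\theta(z):=|\lambda|$, which is the distance from $-Jz^\circ$ to $-M^+$. Since $z'^\circ=z^\circ+\gamma\lambda$ and $-Jz^\circ-\lambda\in-M^+$,

$$\theta(z')^2\le|\lambda-\gamma J\lambda|^2\le(1-\gamma^2)\,\theta(z)^2 .$$

Let $z\in Z_N$ descend from $(0,w;w)\in Z_0$. The vector $w$ is still among the appended coordinates of $z$, so $|w|\le|z_-|\le|z^\circ|$. With $N:=\lceil2\gamma^{-2}\log(5/\delta)\rceil$ we obtain

$$\theta(z)\le(1-\gamma^2)^{N/2}|w|\le\tfrac\delta5|z^\circ| .$$

Choose $y\in[-\delta,\delta]^d$ with $[y,z]\le-\delta|z^\circ|$. For $x\in P$ the vector $\omega(x)+y$ lies in $M$ and has norm at most $5$. Hence

$$[\omega(x),z]\ge\delta|z^\circ|+[\omega(x)+y,z]\ge\delta|z^\circ|-5\theta(z)\ge0 .$$

Thus $Z_N\subset K^*$.

Let $L$ be the set of points obtained from $Z_0$ by the same $N$ steps, with the conditions $\lambda^Ts=0$ omitted. It is a polyhedral cone containing $Z_N$, and by (5) the form is nonnegative on it. Consequently

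$$K':=K+(L\cap K^*)$$

satisfies the hypotheses of Lemma 3.2.

Finally, $K$ and $M$ are projections of cones described by $O(n+m)$ variables and constraints. By the Farkas lemma, so are the dual cones of $K$ and $M$ in $W$. The description of $K'$ uses $O(N)$ copies of these systems. □

## 4. RECOGNITION OF WEAK DUALITY

The hypotheses of Theorem 1.2 together amount to a semidefiniteness test, which takes polynomial time. Weak duality alone is much harder to recognize.

Quadratic programming with one negative eigenvalue [15] and copositivity testing [14] are known to be hard. Those results do not settle the present question, which asks for a condition on the primal and the dual at once. We use the standard quadratic program associated with a linear complementarity problem [4].

**4.1 Theorem** (Complexity of duality) The following problems with rational data are co-NP-complete.

(i) Decide whether (1a) satisfies weak duality, even when (1a) is solvable and $Q$ has exactly one negative eigenvalue.

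(ii) Decide whether a nonsingular symmetric matrix and its inverse are both copositive, even when the matrix is known to be copositive and has exactly two negative eigenvalues.

**Proof** A rational quadratic function that is negative somewhere on a rational polyhedron is negative at a point of polynomial encoding length [17]. So both problems are in co-NP.

For hardness we reduce from subset sum, with positive integers $a_1,\dots,a_q$ and positive integer target $T$. Write $y^+:=\max(y,0)$. For $(w,t)\in\mathbb R^2$ put $h:=t^+$, $r_0:=w$, and

$$d_i:=(3r_{i-1}-h)^+-(3r_{i-1}-2h)^+,\qquad r_i:=3r_{i-1}-2d_i,$$

$$\ell(w,t):=\sum_ia_i\min(d_i,h-d_i)+\Big|\sum_ia_id_i-Th\Big|-h .$$

Always $0\le d_i\le h$. The function $\ell$ is positively homogeneous and vanishes for $t\le0$.

Let $t=1$. If $\ell<0$, rounding the $d_i$ to the nearest integers solves the subset sum instance. Conversely, if $\chi\in\{0,1\}^q$ is a solution, then $w=\sum_j2\chi_j3^{-j}$ gives $d=\chi$ and $\ell=-1$. Thus $\ell\ge0$ everywhere if and only if the instance has no solution.

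The function $\ell$ is a linear combination of $k=O(q)$ quantities $u_i=L_i^+$, where $L_i$ is linear in $w,t,u_1,\dots,u_{i-1}$. We may take $L_1=t$ and $L_2=3w-u_1$. Now regard $u$ as a free variable, and put

$$v_i:=u_i-L_i,\qquad F:=\sum_i\eta^{2i}u_iv_i .$$

Here $\eta:=1/(2kc)$, where $c\ge1$ bounds the absolute values of the coefficients of the $L_i$. On the set $u,v\ge0$ we have $F\ge0$, with equality exactly when $u_i=L_i^+$ for all $i$.

For $w=t=0$, in the variables $\eta^iu_i$, the form $F$ is given by the identity plus a strictly triangular matrix of norm at most $\frac12$. So it is positive definite in $u$. It vanishes when $u=0$, and its mixed block between $u$ and $(w,t)$ has rank two. Completing the square in $u$ therefore gives a factorization (8) in which $C$ is a nonsingular linear function of $(w,t)$ alone.

(i) Fix $t=1$, and minimize $F$ in $(u,w)$ subject to $u\ge0$, $v\ge0$, $\ell\ge0$. The Hessian has one negative eigenvalue, and $C$ may be taken to be a nonzero multiple of $w$. The optimal value is $0$, since $\ell(0,1)=T-1\ge0$. There is a solution with a given $w$ exactly when $\ell(w,1)\ge0$. By Lemma 3.1, weak duality holds if and only if the subset sum instance has no solution.

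(ii) The linear map $(u,w,t)\mapsto(u,v,\ell)\in\mathbb R^{2k+1}$ is injective. Let its range be the kernel of a rational matrix $E$ of full row rank. For $x=(u,v,\ell)$ with independent coordinates, define $G$ by

$$x^TGx:=\sum_i\eta^{2i}u_iv_i+\Lambda|Ex|^2,\qquad\Lambda>0 .$$

Then $G$ is copositive. The form vanishes on the orthant exactly at the points computed from pairs $(w,t)$ with $\ell(w,t)\ge0$.

Extend $w$ and $t$ to linear functions of $x$, and use $(u,Ex,w,t)$ as coordinates. By a Schur complement computation we can choose $\Lambda$, in polynomial time, so that $G$ is positive definite on the subspace $w=t=0$. Completing the square as before shows that $G$ is nonsingular with two negative eigenvalues, and that $C$ is a nonsingular linear function of $(w,t)$.

The program of minimizing $\frac12x^TGx$ over $x\ge0$ has optimal value $0$. Its dual maximizes $-\frac12\mu^TG^{-1}\mu$ over $\mu\ge0$. Weak duality therefore means that $G^{-1}$ is copositive. By Lemma 3.1, this holds if and only if $\ell\ge0$ everywhere. □
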